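# A SHORT PROOF OF VISCOSITY CONVERGENCE FOR NONEXPANSIVE AND RELAXED COCOERCIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Qing's strong convergence theorem for a viscosity iteration involving nonexpansive and relaxed cocoercive mappings in a Hilbert space. The proof uses one inequality and one weakly convergent subsequence. It needs no preliminary bound on the iterates, no asymptotic regularity and no auxiliary lemma on real sequences. The hypotheses are Qing's, with the tacit assumption $\lambda\ge0$ on the step size made explicit. An example shows that this assumption cannot be dropped.

**Keywords.** Viscosity approximation; Common fixed point; Relaxed cocoercive mapping; Variational inequality.

## 1. Introduction and preliminaries

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. We write $F(U)$ for the fixed point set of a mapping $U$ and $\rightharpoonup$ for weak convergence.

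For $T_1,T_2:C\to H$ and $\lambda\ge0$, let $VI(T_1,T_2)$ be the set of all $u\in C$ satisfying

$$\langle u-T_1u+\lambda T_2u,\,v-u\rangle\ge0,\quad\forall v\in C.\tag{1.1}$$

The choice $T_1=I$, $\lambda>0$ gives the variational inequality of Stampacchia [1], whose solution set is written $VI(C,T_2)$.

A mapping $U:C\to C$ is *nonexpansive* if it is $1$-Lipschitz, and *contractive* if it is $k$-Lipschitz for some $k\in[0,1)$. For $\eta,\rho>0$, a mapping $A:C\to H$ is *relaxed $(\eta,\rho)$-cocoercive* if

$$\langle Ax-Ay,x-y\rangle\ge-\eta\|Ax-Ay\|^2+\rho\|x-y\|^2,\quad\forall x,y\in C.$$

Qing [2] used Moudafi's viscosity method [3] to approximate a solution of (1.1) that is also a fixed point of a nonexpansive mapping. That proof has five steps and quotes lemmas of Bruck [4], Browder [5], Suzuki [6] and Xu [7].

The closest earlier approach to ours is that of Maingé [8, 9], who avoids Suzuki's lemma by examining the steps at which the distance to the solution increases. Aoyama and Kohsaka [10] obtained a general viscosity theorem along these lines; see also [11]. In this approach one first bounds the iterates. One then treats two cases, according to whether the distance is eventually monotone, and uses Xu's lemma. The scalar part of the argument can be packaged as a lemma on real sequences, as in [12, 13] and [14, Lemma 3.1], but it still has to be proved.

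We keep Maingé's idea of looking only at unfavourable steps and make two changes. First, we expand the squared distance around the new iterate $x_{n+1}$ and retain a negative quadratic term in $x_{n+1}$. A similar term occurs in the continuous-time analysis of [15]. Second, we call a step unfavourable when it fails to *contract* the squared distance by a prescribed factor. A single inequality then shows that such steps end in a fixed ball and have vanishing residuals. This removes the boundedness step, the two cases and the scalar lemmas.

We take for granted only the contraction principle, the weak sequential compactness of bounded closed convex sets, and two properties of the projection onto a nonempty closed convex set $K$: it is nonexpansive, and

$$p=P_Kx\iff p\in K\ \text{ and }\ \langle x-p,v-p\rangle\le0\ \text{ for all }v\in K.\tag{1.2}$$

The next two lemmas are known, and we prove both. The first is the computation in [2]. The second is the usual Hilbert space argument for the convexity of fixed point sets and for Browder's demiclosedness principle; see [16, 17].

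**Lemma 1.1.** *For $i=1,2$, let $T_i:C\to H$ be relaxed $(\eta_i,\rho_i)$-cocoercive and $\mu_i$-Lipschitz. Let $\lambda\ge0$ and*

$$\theta_1=\sqrt{1-2\rho_1+\mu_1^2+2\eta_1\mu_1^2},\qquad\theta_2=\sqrt{1-2\lambda\rho_2+\lambda^2\mu_2^2+2\lambda\eta_2\mu_2^2}.$$

*Then $T=P_C(T_1-\lambda T_2)$ is $(\theta_1+\theta_2)$-Lipschitz and $F(T)=VI(T_1,T_2)$.*

**Proof.** For $\tau\ge0$, expanding the square gives

$$\|x-y-\tau(T_ix-T_iy)\|^2\le(1-2\tau\rho_i+\tau^2\mu_i^2+2\tau\eta_i\mu_i^2)\|x-y\|^2.\tag{1.3}$$

Since $T_1-\lambda T_2=(I-\lambda T_2)-(I-T_1)$, the first assertion follows. The second is (1.2). $\square$

**Lemma 1.2.** *Let $U:C\to C$ be nonexpansive.*

(a) *$F(U)$ is closed and convex.*

(b) *If $w_n,z_n\in C$, $z_n\rightharpoonup q\in C$, $w_n-z_n\to0$ and $Uw_n-z_n\to0$, then $Uq=q$.*

**Proof.** For $y\in C$, the function $\varphi_y(z)=\|Uy-z\|^2-\|y-z\|^2$ is affine and continuous in $z$, and $\varphi_y(y)=\|Uy-y\|^2$. Hence $F(U)=\{z\in C:\varphi_y(z)\le0\text{ for all }y\in C\}$, which proves (a). In (b), the sequence $\{z_n\}$ is bounded and

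$$\|Uq-z_n\|\le\|q-w_n\|+o(1)\le\|q-z_n\|+o(1).$$

Therefore $\|Uq-q\|^2=\lim_n\varphi_q(z_n)\le0$. $\square$

## 2. Main results

**Theorem 2.1** (Qing [2]). *Let $T_1,T_2$ and $\lambda\ge0$ be as in Lemma 1.1, with $\theta_1+\theta_2\le1$. Let $f:C\to C$ be contractive, let $S:C\to C$ be nonexpansive, and suppose that $F:=F(S)\cap VI(T_1,T_2)\ne\emptyset$. Starting from any $x_1\in C$, define*

$$y_n=\delta_nSx_n+(1-\delta_n)P_C(T_1x_n-\lambda T_2x_n),\qquad x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_ny_n,$$

*where $\alpha_n,\beta_n,\gamma_n,\delta_n\in(0,1)$ satisfy*

(i) $\alpha_n+\beta_n+\gamma_n=1$ *and* $\sum_n\alpha_n=\infty$;

(ii) $\alpha_n\to0$, $\ 0<\liminf_n\beta_n\le\limsup_n\beta_n<1$ *and* $\delta_n\to\delta\in(0,1)$.

*Then $\{x_n\}$ converges strongly to the unique point $\bar x\in F$ such that*

$$\langle f(\bar x)-\bar x,\bar x-x^*\rangle\ge0,\quad\forall x^*\in F.\tag{2.1}$$

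**Proof.** By Lemmas 1.1 and 1.2(a), $T=P_C(T_1-\lambda T_2)$ is nonexpansive and $F=F(S)\cap F(T)$ is closed and convex. By (1.2), the solutions of (2.1) in $F$ are the fixed points of the contraction $P_Ff$. So $\bar x$ exists and is unique.

Put $s_n=\gamma_n\delta_n$ and $t_n=\gamma_n(1-\delta_n)$. Then $x_{n+1}$ is the convex combination

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+s_nSx_n+t_nTx_n,\tag{2.2}$$

and $\beta_n,s_n,t_n$ are bounded away from zero by (i) and (ii).

Translating $C,f,S,T$ and the iterates preserves (2.2), so we may assume that $\bar x=0$. Let $k<1$ be a Lipschitz constant of $f$, and put $\sigma=1-k$ and $u=f(0)$. Then

$$\|Sx\|\le\|x\|,\qquad\|Tx\|\le\|x\|,\qquad\|f(x)-u\|\le k\|x\|\qquad(x\in C),$$

and (2.1) says that $\langle u,q\rangle\le0$ for all $q\in F$.

**Step 1.** We show that

$$\|x_{n+1}\|^2+D_n\le(1-\sigma\alpha_n)\|x_n\|^2+\alpha_n\big(2\langle u,x_{n+1}\rangle-\sigma\|x_{n+1}\|^2\big),\tag{2.3}$$

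where

$$D_n=\beta_n\|x_n-x_{n+1}\|^2+s_n\|Sx_n-x_{n+1}\|^2+t_n\|Tx_n-x_{n+1}\|^2.$$

Every convex combination $m=\sum_ic_iv_i$ satisfies the variance identity $\|m\|^2+\sum_ic_i\|v_i-m\|^2=\sum_ic_i\|v_i\|^2$. Applied to (2.2), it gives

$$\|x_{n+1}\|^2+D_n\le(1-\alpha_n)\|x_n\|^2+\alpha_n\big(\|f(x_n)\|^2-\|f(x_n)-x_{n+1}\|^2\big).$$

The last bracket equals $2\langle f(x_n),x_{n+1}\rangle-\|x_{n+1}\|^2$, and

$$2\langle f(x_n)-u,x_{n+1}\rangle\le2k\|x_n\|\|x_{n+1}\|\le k\|x_n\|^2+k\|x_{n+1}\|^2.$$

This proves (2.3).

**Step 2.** Fix $\varepsilon>0$. We show that there is an $N$ such that

$$\|x_{n+1}\|^2\le\max\big\{\varepsilon,\ (1-\sigma\alpha_n)\|x_n\|^2\big\},\quad\forall n\ge N.\tag{2.4}$$

Suppose that this inequality fails for infinitely many $n$, and consider only those $n$. For them, $\|x_{n+1}\|^2>\varepsilon$, and (2.3) gives

$$\sigma\|x_{n+1}\|^2+\frac{D_n}{\alpha_n}<2\langle u,x_{n+1}\rangle.\tag{2.5}$$

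Thus $\|x_{n+1}\|\le2\|u\|/\sigma$ and $D_n\le4\alpha_n\|u\|^2/\sigma$. Consequently $x_n-x_{n+1}$, $Sx_n-x_{n+1}$ and $Tx_n-x_{n+1}$ tend to zero along these indices.

Pass to a subsequence along which $x_{n+1}\rightharpoonup q\in C$. Lemma 1.2(b), applied to $S$ and to $T$, gives $q\in F$. Now (2.5) yields $\sigma\varepsilon\le2\langle u,q\rangle\le0$, a contradiction.

**Step 3.** We show that $x_n\to0$. Iterating (2.4), we get

$$\|x_{n+1}\|^2\le\max\Big\{\varepsilon,\ \|x_N\|^2\prod_{j=N}^n(1-\sigma\alpha_j)\Big\},\quad\forall n\ge N.$$

The product tends to zero because $\sum_j\alpha_j=\infty$. Hence $\|x_n\|^2\le\varepsilon$ for all large $n$. Since $\varepsilon$ was arbitrary, $x_n\to0=\bar x$. $\square$

The case $T_1=I$ recovers the corollary in [2].

**Corollary 2.2.** *Let $T_2:C\to H$ be relaxed $(\eta_2,\rho_2)$-cocoercive and $\mu_2$-Lipschitz, and let $0<\lambda<2(\rho_2-\eta_2\mu_2^2)/\mu_2^2$. Let $f$, $S$ and the control sequences be as in Theorem 2.1, and suppose that $F(S)\cap VI(C,T_2)\ne\emptyset$. Then the iteration of Theorem 2.1 with $T_1=I$ converges strongly to the only point of $VI(C,T_2)$.*

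**Proof.** We may assume that $C$ has at least two points. Then $\theta_2$ is real by (1.3), and the bound on $\lambda$ gives $\theta_2<1$. The identity is relaxed $(1,2)$-cocoercive and $1$-Lipschitz, and these constants give $\theta_1=0$. So Theorem 2.1 applies. By Lemma 1.1, $T$ is contractive, and hence $VI(C,T_2)=F(T)$ is a single point. $\square$

**Remark 2.3.** Condition (ii) was used only to deduce from $D_n=O(\alpha_n)$ that the three differences in Step 2 tend to zero. The same proof therefore works if (ii) is replaced by

$$\frac{\alpha_n}{\min\{\beta_n,\ \gamma_n\delta_n,\ \gamma_n(1-\delta_n)\}}\to0.$$

In particular, $\{\delta_n\}$ need not converge. For earlier work on relaxed control conditions in Halpern-type iterations, see [18].

**Remark 2.4.** In [2], $\lambda$ is only called a constant, but the proof there uses $\lambda\ge0$ when the cocoercivity inequality is multiplied by $-2\lambda$. Without this sign condition the statement is false. Take $C=H=\mathbb R$, $T_1=T_2=S=I$, $f=0$ and $\lambda=-1$, with

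$$(\eta_1,\rho_1,\mu_1)=(1,2,1),\qquad(\eta_2,\rho_2,\mu_2)=(2,1,1).$$

Then $\theta_1=\theta_2=0$ and $F=\{0\}$, while $T=2I$. For $\alpha_n=1/(n+2)$, $\beta_n=\delta_n=1/2$ and $\gamma_n=1/2-\alpha_n$, the iteration reads $x_{n+1}=(\tfrac54-\tfrac32\alpha_n)x_n$. It diverges whenever $x_1\ne0$.
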